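\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage{tikz}
\usepackage{hyperref}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EX}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Sharpness sets and an undecidable region determined by Spearman's $\rho$ and polygonal measures of concordance}
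\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The region determined by Spearman's footrule $\phi$ and Spearman's $\rho$ touches a bounding parabola in a countable set, and its boundary is now known explicitly. We study what happens if $\phi$ is replaced by a polygonal measure of concordance $\kappa$, i.e., one that integrates the copula along finitely many segments with rational endpoints and weights. We prove that a compact set $F\subseteq(-1,1)$ is the set of values of $\rho$ at which some valid inequality $\kappa\le q(\rho)$, with $\kappa$ polygonal and $q$ a rational quadratic polynomial, is sharp if and only if $F$ is effectively closed. Consequently there is one fixed polygonal $\kappa$ for which no algorithm decides which rational points belong to the compact convex planar region $\Omega_{\rho,\kappa}$. There are also inequalities of this form that are sharp outside a set of values of $\rho$ of arbitrarily small measure, but strict for every computable copula. The measures $\kappa$ are constructed for this purpose, using mass shifting, a cellular automaton and Kantorovich potentials.
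\end{abstract}

\begin{keyword}
Copulas \sep Concordance \sep Exact region \sep Shuffle \sep Undecidability
\MSC 62H20 \sep 62H05 \sep 03D78 \sep 49Q22
\end{keyword}
\end{frontmatter}

\section{Introduction}

Spearman's $\rho$, Kendall's $\tau$, Gini's $\gamma$, Blomqvist's $\beta$ and Spearman's footrule $\phi$ each condense the copula of a continuous random pair into one number (see \cite{Nelsen,Scarsini}). What one such number $\kappa_1$ reveals about another one $\kappa_2$ is recorded by the exact region
$$
\Omega_{\kappa_1,\kappa_2}:=\{(\kappa_1(C),\kappa_2(C)):C\in\C\},
$$
with $\C$ the class of bivariate copulas. The description of $\Omega_{\tau,\rho}$ by Schreyer, Paulin and Trutschnig \cite{SPT} started a systematic study of these regions. With the recent solutions for $(\rho,\phi)$ by Ansari and Rockel \cite{AR} and for $(\rho,\gamma)$ by Ansari, Rockel and Steinma{\ss}l \cite{ARS}, all ten pairs of the five classical coefficients are settled. Current work concerns triples \cite{triple} and further coefficients \cite{AD,Rockel}. The usual procedure is to prove an inequality, increasingly by optimal transport duality, and to write down the copulas for which it is sharp.

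The pair $(\phi,\rho)$ shows that the second task can be delicate. Kokol Bukov\v{s}ek and Stopar \cite{KS} proved
\begin{equation}\label{eq:KS}
\rho(C)\le 1-\tfrac23\,(1-\phi(C))^2 .
\end{equation}
Tschimpke, Schreyer and Trutschnig \cite{TST} derived ineq. \eqref{eq:KS} from the Cauchy--Schwarz inequality for symmetric shuffles. They found that such a shuffle yields equality precisely if it moves all points by the same distance. Sharpness thus becomes the question whether two given segments can carry a copula, and the answer is arithmetic: ineq. \eqref{eq:KS} is sharp exactly for $\phi=1$ and $\phi=1-\frac{3}{2N}$, $N\in\N$ (see \cite{AR}). This raises two questions. Which sets can occur as the set on which such an inequality is sharp? And does every region of this kind have an explicit description?

We answer both questions for Spearman's $\rho$ and the measures of concordance that are built like the footrule. Up to normalization, $\phi$ integrates the copula along one segment, $\gamma$ along two, and $\beta$ evaluates it at a point. We call a measure \emph{polygonal} if it integrates the copula along finitely many segments, with rational endpoints and weights (Definition \ref{def:poly} and Table \ref{tab}).

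\begin{table}[H]
\centering
\begin{tabular}{|c|l|l|}
\hline
$\kappa$ & integrates along & the region $\Omega_{\rho,\kappa}$\\
\hline
$\beta$ & one point & two cubic arcs \cite{Nelsen}\\
$\phi$ & one segment & countably many algebraic arcs \cite{KS,AR}\\
$\gamma$ & two segments & countably many algebraic arcs \cite{ARS}\\
polygonal & finitely many segments & can be undecidable (Corollary \ref{cor:undec})\\
\hline
\end{tabular}
\caption{Spearman's $\rho$ versus polygonal measures of (weak) concordance.}\label{tab}
\end{table}

Our main result, Theorem \ref{thm:main}, concerns inequalities $\kappa\le q(\rho)$ that hold on all of $\C$, where $\kappa$ is a polygonal measure of concordance and $q$ a rational quadratic polynomial. It says that a compact set $F\subseteq(-1,1)$ is the sharpness set of such an inequality if and only if it is effectively closed, i.e., if some program lists rational open intervals whose union is the complement of $F$. It follows that for one fixed polygonal $\kappa$ no algorithm decides membership of rational points in $\Omega_{\rho,\kappa}$. This region can be drawn to any accuracy, but it has no description of the kind obtained in \cite{SPT,AR,ARS}. It also follows that an inequality may be sharp for $99\%$ of all values of $\rho$ while no computable copula attains equality. Our measures involve very many segments, and we make no claim about any coefficient in statistical use.

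The closest results we know of come from other fields. Hatami and Norine \cite{HN} proved that linear inequalities between graph homomorphism densities are undecidable, also starting from a bound that is sharp at a sequence of points. Fu, Miller and Slofstra \cite{FMS} proved that membership in sets of quantum correlations of a fixed large size is undecidable. Our proof uses neither result, but it adapts several known ideas: the simulation of monotone circuits by flows \cite{GSS}, cellular automata that organize growing computation zones by themselves \cite{BDPST,HS}, and the certification of boundary points by Kantorovich potentials \cite{AR,ARS}. The main difficulty is that a computation must be hidden in the support of a copula without affecting $\rho$, and must then be enforced by a functional that is monotone in the copula. The equal displacements of \cite{TST} suggest the solution: we only let mass choose between two destinations at the same distance.

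Section \ref{sec:not} fixes notation and proves the easy half of the characterization by means of shuffles. Section \ref{sec:CA} constructs a cellular automaton that reads a real parameter $\theta$ from an irrational rotation. Section \ref{sec:supp} converts it into sets $Z_\theta$ that carry a copula if and only if the automaton never accepts. Section \ref{sec:kappa} builds an inequality whose equality cases are these copulas. Section \ref{sec:main} contains the main theorem and its consequences.

\section{Notation and preliminaries}\label{sec:not}

We write $\lambda$ for Lebesgue measure, $d_\infty$ for the uniform metric on $\C$, $M$ and $\Pi$ for the minimum and the product copula, and $t_+:=\max\{t,0\}$. A \emph{measure of concordance} is a map $\kappa:\C\to\R$ with $\kappa(M)=1$ that is invariant under transposition, changes sign if one coordinate is reflected, is non-decreasing in the pointwise order, and is $d_\infty$-continuous (see \cite{Scarsini,EMT}).

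\begin{Definition}\label{def:poly}
A map $\kappa:\C\to\R$ is called polygonal if
$$
\kappa(C)=c_0+\sum_{i=1}^n c_i\int_0^1 C\big((1-t)P_i+tQ_i\big)\,dt
$$
for some points $P_i,Q_i\in[0,1]^2\cap\Q^2$, a rational $c_0$, and positive rationals $c_1,\dots,c_n$. If $q$ is a polynomial with $\kappa(C)\le q(\rho(C))$ for all $C\in\C$, then the sharpness set of this inequality is
$$
S(\kappa,q):=\{x\in[-1,1]:(x,q(x))\in\Omega_{\rho,\kappa}\}.
$$
\end{Definition}

The polygonal measures of concordance constructed below belong to the class studied in \cite{EMT}. Since $\rho$ and polygonal maps are affine and continuous, $\Omega_{\rho,\kappa}$ is compact and convex.

We mostly work on $[-1,1]^2$. For $(U,V)\sim C$ put $(X,Y):=(2U-1,2V-1)$, so that
\begin{equation}\label{eq:rho}
\EX(XY)=\tfrac13\rho(C),\qquad \EX(X-Y)^2=\tfrac23(1-\rho(C)).
\end{equation}
We say that $C$ \emph{lives on} a set $Z$ if $(X,Y)\in Z$ almost surely. The $\ell^1$-distance to $Z$ is denoted by $\dist_Z$, and $\psi^\oplus(x,y):=\psi(x)+\psi(y)$.

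Let $\G$ be the group of the eight symmetries of $[-1,1]^2$ and $\G^+$ the subgroup generated by $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$. Put $\sgn(g)=1$ for $g\in\G^+$ and $\sgn(g)=-1$ otherwise. A function $f$ is \emph{alternating} if $f\circ g=\sgn(g)f$ for all $g\in\G$. As usual, $f$ is $2$-increasing if all rectangles have non-negative $f$-volume, and in this case $\sgn(g)f\circ g$ is $2$-increasing too. A property holds \emph{near} a set if it holds in a neighborhood of each of its points.

A \emph{PL function} is a continuous function that is affine with rational coefficients on each of finitely many rational intervals or triangles covering its domain. Every PL function on $[-1,1]^2$ can be written as
\begin{equation}\label{eq:rep}
f(x,y)=f^{(1)}(x)+f^{(2)}(y)+\sum_S c_S F_S(x,y),\qquad c_S\in\Q .
\end{equation}
Here $S$ runs through the edges of the triangulation that are not parallel to an axis, and $F_S$ is the distribution function of the uniform distribution on $S$. Indeed, $\partial_xf$ is constant on the triangles and does not jump across horizontal edges, so $\partial_y\partial_xf$ is a linear combination of these uniform distributions. If $c_S<0$, then arbitrarily close to every point of $S$ there are small rectangles of negative $f$-volume.

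\begin{Lemma}\label{lem:kernel}
Let $k$ be an alternating, $2$-increasing PL function with $\bar k:=\int_0^1k(x,x)\,dx>0$. Then $\kappa(C):=\EX k(X,Y)/\bar k$ is a polygonal measure of concordance.
\end{Lemma}

\begin{proof}
We have $\kappa(M)=1$, and both symmetry properties hold because $k$ is alternating. In the representation \eqref{eq:rep} of $k$ all $c_S$ are non-negative. Moreover, $\EX F_S(X,Y)$ is the mean of $1-u-v+C(u,v)$ along the rescaled segment $S$. Hence $\kappa$ has the form in Definition \ref{def:poly}, where $c_0$ is rational because $\kappa(\Pi)=0$. This form implies monotonicity and continuity.
\end{proof}

A set $O\subseteq\R$ is \emph{effectively open} if some program lists open intervals with rational endpoints whose union is $O$. Its complement is then \emph{effectively closed}. A real number is \emph{computable} if a program approximates it to any prescribed accuracy. A copula is computable if one program does so for its values at all rational points. See \cite{Soare,Weihrauch} for background.

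\begin{Lemma}\label{lem:easy}
For polygonal $\kappa$ the region $\Omega_{\rho,\kappa}$ can be computed to any prescribed accuracy in the Hausdorff metric. If $q\in\Q[x]$ and $\kappa\le q(\rho)$ on $\C$, then $S(\kappa,q)$ is effectively closed.
\end{Lemma}

\begin{proof}
Let $C\in\C$ and $n\in\N$. By integrality of network flows, the masses that $C$ assigns to the cells of the $n\times n$ grid can be rounded up or down to multiples of $n^{-3}$ without changing row or column sums. Some equidistant shuffle of $M$ with $n^3$ stripes has the rounded masses. It differs from $C$ by at most $1/n$ at the grid points, hence by at most $3/n$ everywhere.

The values of $(\rho,\kappa)$ at these shuffles form a computable finite set $\Omega_n\subseteq\Omega_{\rho,\kappa}\cap\Q^2$. Every point of $\Omega_{\rho,\kappa}$ is within $L/n$ of $\Omega_n$, where $L=3(12+\sum_{i\ge1}c_i)$. So $x\notin S(\kappa,q)$ if and only if for some $n$ the distance from $(x,q(x))$ to $\Omega_n$ exceeds $L/n$. This condition defines an effectively open set.
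\end{proof}

\section{Computing along an irrational rotation}\label{sec:CA}

Throughout Sections \ref{sec:CA}--\ref{sec:kappa} we fix a program listing an effectively open set $O\subseteq\R$.

Define $R:[1,2)\to[1,2)$ by $R(s)=\frac32s$ for $s<\frac43$ and $R(s)=\frac34s$ otherwise (compare \cite{Bosh}). We regard $[1,2)$ as a circle. The map $\log_2$ conjugates $R$ to the rotation by the irrational number $\log_23$. Hence $R$ preserves the probability measure $d\nu=ds/(s\ln2)$ and is ergodic, and its orbits are equidistributed, uniformly in the starting point. A \emph{step function} on $[1,2)$ is a function that is constant on each member of a finite partition into intervals $[a,b)$. Composition with $R^{\pm1}$ preserves this class.

\subsection{Creating room for a computation}

Given $s\in[1,2)$, put a \emph{wall} on the site $i\in\Z$ if $R^i(s)\in[\frac54,\frac{11}8)$ and a \emph{bullet} if $R^i(s)\in[\frac74,\frac{77}{40})$. These two intervals have the same $\nu$-measure. Walls do not move, bullets move one site to the left per time step, and a bullet that reaches a wall disappears together with it.

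\begin{Lemma}\label{lem:walls}
For every $L\in\N$ there are $s$ and $n$ such that site $0$ carries a wall at time $n+2L$, while none of the sites $1,\dots,L$ carries a wall at time $n$.
\end{Lemma}

\begin{proof}
Let the step functions $w_n(s)$ and $b_n(s)$ indicate a wall and a bullet at site $0$ at time $n$. Then $w_{n+1}=w_n(1-b_n\circ R)$ and $b_{n+1}=(1-w_n)(b_n\circ R)$. With $g_n:=b_0+\dots+b_{n-1}$ this gives
$$
w_n-b_n=w_0-b_0+g_n-g_n\circ R .
$$
In particular $\int w_n\,d\nu=\int b_n\,d\nu=:\mu_n$.

We first show $\mu_n>0$, using the jump criterion familiar from \cite{Oren}. If $\mu_n=0$, then $w_0-b_0=g_n\circ R-g_n$. The jumps of the right-hand side along any two-sided orbit add up to $0$. The orbit of $\frac54$ consists of numbers $5\cdot2^i3^j$ and contains none of $\frac{11}8,\frac74,\frac{77}{40}$. So the jumps of the left-hand side along this orbit add up to $1$, a contradiction.

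Next, $\mu_n\downarrow0$. Otherwise both the set of $s$ for which a wall at site $0$ survives forever and the set of $s$ for which a bullet starting at site $0$ survives forever have positive measure. By ergodicity, for some $s$ such a bullet starts to the right of such a wall, which is impossible.

Suppose now that the lemma fails for some $L$. Then every wall alive at a time $n+2L$ has, at most $L$ sites to its right, another wall alive at time $n$. Since $\mu_{n+2Lj}>0$, iterating this yields, for every $j$ and a suitable $s$, at least $j+1$ walls alive at time $n$ among $jL+1$ consecutive sites. Uniform equidistribution gives $\mu_n\ge1/L$ for all $n$, contradicting $\mu_n\downarrow0$.
\end{proof}

\subsection{The automaton}

A cellular automaton is given by a finite alphabet $\A$ and a rule $\Phi:\A^{2d+1}\to\A$, applied simultaneously at all sites of $\Z$. Our alphabet will contain some \emph{accepting} symbols and four distinct non-accepting symbols $a_+,a_-,a_{\rm w},a_{\rm b}$. For $\theta\in[0,1]$ define the step function $\omega_0$ by
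$$
\omega_0=a_+\text{ on }[1,1+\tfrac\theta4),\qquad
\omega_0=a_{\rm w}\text{ on }[\tfrac54,\tfrac{11}8),\qquad
\omega_0=a_{\rm b}\text{ on }[\tfrac74,\tfrac{77}{40}),
$$
and $\omega_0=a_-$ elsewhere, and put
$$
\omega_{n+1}(s):=\Phi\big(\omega_n(R^{-d}s),\dots,\omega_n(R^ds)\big).
$$
If the automaton starts from $(\omega_0(R^is))_{i\in\Z}$, then $\omega_n(R^is)$ is the symbol at site $i$ at time $n$.

\begin{Proposition}\label{prop:CA}
From the program for $O$ one can compute an automaton such that for every $\theta\in[0,1]$ some $\omega_n$ takes an accepting value if and only if $\theta\in O$.
\end{Proposition}

\begin{proof}
\emph{A machine reading $\theta$.} Give site $i$ the bit $1$ if $R^i(s)<1+\frac\theta4$ and the bit $0$ otherwise. Let $n$ be the denominator of a continued fraction convergent of $\log_23$. Then $n$ consecutive points of an orbit of the rotation lie within $1/n$ of $n$ equally spaced points. So the number $j$ of ones among $n$ consecutive bits satisfies $|j-n\log_2(1+\frac\theta4)|\le3$, i.e.,
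\begin{equation}\label{eq:encl}
\theta\in\big[4(2^{(j-3)/n}-1),\,4(2^{(j+3)/n}-1)\big].
\end{equation}
Let $\mathcal M$ be a Turing machine with a one-sided tape whose cells hold a read-only bit and an initially blank work symbol. It never leaves its tape, and it does the following. For the successive denominators $n$ it counts the ones among the first $n$ bits. It accepts and stops as soon as the interval \eqref{eq:encl} is contained in an interval listed during the first $n$ steps of the program for $O$.

Run $\mathcal M$ on the bits from any site onwards, for any $s$. If $\theta\notin O$, it never accepts. If $\theta\in O$, it accepts at the latest for a denominator depending only on $\theta$, and hence within a number $L$ of transitions depending only on $\theta$.

\emph{The automaton.} Each site holds its bit, a work symbol, and possibly a wall or a bullet, a head of $\mathcal M$ in some state, and a flag. The flags divide $\Z$ into intervals called zones, each ending at its only flagged site. Initially every site is blank and flagged and holds a head in the starting state. Together with the bits, walls and bullets this defines $a_+,a_-,a_{\rm w},a_{\rm b}$. A symbol is accepting if it contains a head in the accepting state. One time step has three phases.
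\begin{enumerate}
\item Every head performs one transition of $\mathcal M$, with two exceptions. A head that would leave its zone to the left is deleted. A head that would leave it to the right does nothing.
\item Call site $i$ \emph{claimed} if it carries no wall, and site $i-1$ is flagged and holds a head whose next transition moves right. Simultaneously, all claimed sites become blank, flagged and headless, and every unclaimed site with a claimed right neighbor loses its flag.
\item The bullets move and annihilate with walls as before.
\end{enumerate}
Only the first site of a zone can be claimed. It then joins the preceding zone or becomes a headless zone of its own. So no zone ever contains two heads, and the three phases define a local rule. On patterns that never occur the rule is chosen arbitrarily.

By induction on time, a surviving head born at site $o$ lies in a zone $[l,r]$ with $l\ge o$ and agrees with some configuration of the run of $\mathcal M$ on the bits from $o$ onwards: state, position and work symbols on $[l,r]$ are the same, and that configuration is blank to the right of $r$. Hence an accepting symbol can only appear if $\theta\in O$.

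Conversely, let $\theta\in O$, take $L$ as above, and choose $s,n$ by Lemma \ref{lem:walls}. Up to time $n+2L$ site $0$ is not claimed. The zone of the head born at $0$ therefore still starts at $0$, and this head survives. From time $n$ on there are no walls on $1,\dots,L$, so the head performs at least one transition in any two consecutive steps until it accepts. It has accepted by time $n+2L$.
\end{proof}

\section{From the automaton to supports of copulas}\label{sec:supp}

\subsection{Simulation by mass shifting}

We store the $n$-th time step at scale $B^{-n}$. Put
$$
G:=(\#\A)^{2d+1},\quad B:=4(2d+1)G+1,\quad P_j:=\{3^{-j}2^i:i\in\Z\}\cap(\tfrac12,2)
$$
for $|j|\le d$. The sets $P_j$ are disjoint, $P_0=\{1\}$, and for $j\neq0$ the set $P_j$ has the form $\{r,2r\}$.

Consider a network whose \emph{nodes} are the symbols $a\in\A$, the pairs $(a,r)$ with $r\in\bigcup_jP_j$, and the words $w=(w_{-d},\dots,w_d)\in\A^{2d+1}$. Its \emph{wires} $e$ have a tail, a head, a ratio $r_e$ and a weight $m_e$:
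\begin{center}
\begin{tabular}{|l|c|c|}
\hline
tail $\to$ head & $r_e$ & $m_e$\\
\hline
$a\to(a,r)$ & $r$ & $rG$\\
$(a,r)\to w$, if $r\in P_j$ and $w_j=a$ & $1$ & $1$\\
$w\to\Phi(w)$ & $1/B$ & $1$\\
\hline
\end{tabular}
\end{center}
Any two nodes are joined by at most one wire. The total weight of the wires leaving a symbol, a pair and a word is at most $B-1$, $G$ and $1$, respectively.

Each node $v$ has a \emph{capacity} $c_v:[0,4]\to\Q$. It equals $G$ for pairs, $2d+1$ for words and $B-1$ for accepting symbols. For any other symbol $a$ it equals $0$ on $\{x\in[\frac54,2):\omega_0(x)=a\}$ and $B$ elsewhere. None of these data depends on $\theta$. The parameter only enters through the \emph{inputs}
$$
u_{a_+}:=B\,\mathbf 1_{[1,1+\theta/4)},\qquad u_{a_-}:=B\,\mathbf 1_{[1+\theta/4,\,5/4)},\qquad u_v:=0\text{ otherwise}.
$$

A wire $e$ carries mass with density $m_e$ on $[0,2]$. Of the mass at $x$, a fraction $f_e(x)$ is shifted to the point $r_ex$ of the head and the rest to the point $x$ of the tail. We call a family of measurable functions $f_e:[0,2]\to[0,1]$ \emph{admissible} if
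\begin{equation}\label{eq:adm}
\sum_{e\text{ leaving }v}m_e(1-f_e(x))\le c_v(x)-u_v(x)-\sum_{e\text{ entering }v}\frac{m_e}{r_e}f_e\Big(\frac x{r_e}\Big)
\end{equation}
for all nodes $v$ and almost all $x\in[0,4]$. Terms whose argument lies outside $[0,2]$ are omitted. The right-hand side will be called the \emph{free capacity}.

\begin{Lemma}\label{lem:net}
For $\theta\in[0,1]$ an admissible family exists if and only if $\theta\notin O$.
\end{Lemma}

\begin{proof}
For $n\ge0$ define
\begin{gather*}
E_a^n:=B^{-n}\{s:\omega_n(s)=a\},\qquad E^n_{(a,r)}:=rE^n_a,\\
E_w^n:=B^{-n}\{s:\omega_n(R^js)=w_j\text{ for all }|j|\le d\},
\end{gather*}
and $E_v:=\bigcup_nE_v^n$. The \emph{canonical} family is given by $f_e:=\mathbf 1_{E_v}$, with $v$ the tail of $e$. We compute its free capacities.

Let $v=a$ be a symbol. The entering load is $B$ on $\bigcup_{n\ge1}E_a^n$ and $0$ elsewhere, because $BE_a^{n+1}$ is the disjoint union of the sets $E_w^n$ with $\Phi(w)=a$. If $a$ is non-accepting, then $c_a-u_a$ is $0$ on $E_a^0$ and $B$ elsewhere, so the free capacity is $0$ on $E_a$ and $B$ elsewhere. If $a$ is accepting, it is $-1$ on $E_a$ and $B-1$ elsewhere.

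For a pair $v$ the free capacity is $0$ on $E_v$ and $G$ elsewhere.

Let $v=w$ be a word and put $D:=\bigcup_nB^{-n}[1,2)$. Since $B\ge4$, the sets $D$ and $2D$ are disjoint. So each index $j$ contributes at most $1$ to the load entering at $x$, and it contributes $1$ precisely if $x/r\in E_{w_j}$ for some $r\in P_j$. If $j=0$ contributes, then $x=B^{-n}s$ with $s\in[1,2)$. For such $x$ and $r\in P_j$ we have $s/r\in(\frac12,4)$, so $x/r\in D$ is equivalent to $s/r\in[1,2)$, i.e., to $s/r=R^j(s)$. Hence all $2d+1$ indices contribute if and only if $x\in E_w$. The free capacity is $0$ on $E_w$ and at least $1$ elsewhere.

If $\theta\notin O$, then $E_a=\emptyset$ for all accepting $a$, and the canonical family is admissible.

Conversely, let $(f_e)$ be admissible. We claim that $f_e=1$ almost everywhere on $E_v^n\cap[0,2]$ for all wires $e$ leaving $v$. We use induction on $n$, treating for fixed $n$ first symbols, then pairs, then words. In the canonical family all load entering $v$ on $E^n_v$ comes from sets treated earlier in this order. By the induction hypothesis, the free capacity of $(f_e)$ is therefore at most the canonical one almost everywhere on $E_v^n$. It is thus non-positive, and \eqref{eq:adm} gives the claim. For accepting $a$ it is at most $-1$, so $E_a^n$ is a null set. Since $\omega_n$ is a step function, $E_a^n$ is empty. Proposition \ref{prop:CA} yields $\theta\notin O$.
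\end{proof}

\subsection{Placing the network in the square}

The following example shows the two building blocks of the construction (see Figure \ref{fig}).

\begin{Example}
(i) Suppose that mass located at $\frac12(y+y')$ may be paired either with $y$ or with $y'$. The choice does not affect the distribution of $|X-Y|$, so by \eqref{eq:rho} it does not affect $\rho$. This is how wires will be placed.

(ii) Suppose that the points of an interval, parametrized by $\sigma\in[0,1]$, may use a short or a long translation, and that a fraction $f(\sigma)$ uses the long one. Then $\rho$ only registers $\theta=\int_0^1f(\sigma)\,d\sigma$. A rearrangement as in \cite[Section 4]{TST} gives $\int_0^1\sigma f(\sigma)\,d\sigma\ge\theta^2/2$, with equality only for $f=\mathbf 1_{[0,\theta]}$ almost everywhere. Such a \emph{switch} produces a parabola and turns the value of $\rho$ into a threshold.
\end{Example}

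\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=4.4]
\draw[line width=1] (0,0) rectangle (1,1);
\draw[dotted] (0,0)--(1,1);
\draw[line width=1] (.05,.05)--(.2,.2) (.75,.75)--(.9,.9);
\draw[line width=1,violet] (.4,.05)--(.55,.2) (.4,.75)--(.55,.9) (.05,.4)--(.2,.55) (.75,.4)--(.9,.55);
\end{tikzpicture}
\hspace{1.2cm}
\begin{tikzpicture}[scale=2.2]
\draw[line width=1] (-1,-1) rectangle (1,1);
\draw[dotted] (-1,0)--(1,0) (0,-1)--(0,1);
\draw[line width=1] (.3,.3)--(.55,.55) (.6,.6)--(.85,.85) (-.3,-.3)--(-.55,-.55) (-.6,-.6)--(-.85,-.85);
\draw[line width=1,violet] (.3,-.85)--(.55,-.6) (-.85,.3)--(-.6,.55) (-.55,.6)--(-.3,.85) (.6,-.55)--(.85,-.3);
\end{tikzpicture}
\caption{Schematic parts of the set $Z$: a wire midway between two nodes (left panel, in $[0,1]^2$) and a switch with odd index (right panel, in $[-1,1]^2$).}\label{fig}
\end{figure}

One small switch will supply the inputs of the network. Further switches, carrying almost all the mass, will let $\rho$ range over nearly all of $[-1,1]$.

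Fix an even $N\ge6$. Number the nodes $1,\dots,V$ so that $a_-$ is node $1$ and $a_+$ is node $2$. Put $\delta:=3^{-V-1}/N$ and $z_v:=2\cdot3^v\delta$ for $0\le v\le V$. The numbers $\frac12(z_v+z_{v'})$ with $v\le v'$ are distinct and lie in $(\delta,\frac1N)$. For a rational $\varepsilon>0$ define the following compact intervals, called \emph{blocks}, and a density $m$ on them.
\begin{itemize}
\item A node $v$ has the block $z_v+\varepsilon[0,4]$, with $m(z_v+\varepsilon x):=\varepsilon c_v(x)$.
\item The block of a wire $e$ from $v$ to $v'$ consists of the midpoints of $z_v+\varepsilon x$ and $z_{v'}+\varepsilon r_ex$ for $x\in[0,2]$, with $m:=2\varepsilon m_e/(1+r_e)$.
\item $J_0:=z_0+\varepsilon[1,\frac54]$, with $m:=\varepsilon B$.
\item $J_i:=[\frac iN,\frac{i+1}N-\frac1{N^2}]$ for $1\le i\le N-4$, with $m:=1-\frac1N$.
\end{itemize}
Put $m:=0$ elsewhere. We choose $\varepsilon$ so small that $m<1$ and that the blocks of the first three kinds are pairwise disjoint and contained in $(\delta,\frac1N)$. Set
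$$
p:=\frac12\Big(1+\delta+\int m\,d\lambda\Big),\qquad T(x):=p+\int_\delta^x(1-m)\,d\lambda .
$$
We have $1-\frac6N\le\int m\,d\lambda<1-\delta$. Hence $1-\frac3N<p<1$, all blocks lie in $(\delta,p)$, and $T$ is an increasing PL bijection from $[\delta,p]$ onto $[p,1]$.

The switches are the blocks $J_i$ with $i\in\mathcal I:=\{0\}\cup\{1,3,\dots,N-5\}$. Put $t_0^-:=z_1-z_0$ and $t_0^+:=z_2-z_0$. For odd $i$ put $t_i^-:=0$ and define $t_i^+$ by $J_i+t_i^+=-J_{i+1}$. For $i\in\mathcal I$ let $\sigma_i:J_i\to[0,1]$ be the increasing affine bijection and
$$
D_i:=(t_i^+)^2-(t_i^-)^2>0 .
$$
Let $Z$ be the union of the following arcs and of their images under $\G^+$:
\begin{enumerate}
\item[(Z1)] the diagonal over $[-\delta,\delta]$, called the central arc;
\item[(Z2)] the graph of $T$;
\item[(Z3)] the diagonal over each node block and over each $J_i$ with even $i\ge2$;
\item[(Z4)] for each wire, the two segments pairing the midpoint of $z_v+\varepsilon x$ and $z_{v'}+\varepsilon r_ex$ with these two points;
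\item[(Z5)] the segments $\Gamma_i^\pm:=\{(x,x+t_i^\pm):x\in J_i\}$ for $i\in\mathcal I$.
\end{enumerate}
Apart from the central arc and the images of (Z2), different arcs lie in different products of blocks or negatives of blocks. So $Z$ is a finite disjoint union of graphs of strictly increasing PL functions on compact intervals.

Let $Z'$ be the common image of $Z$ under the elements of $\G\setminus\G^+$. The part of $Z'$ in $[0,1]^2$ consists of the origin and of segments in $J_i\times J_{i+1}$ and $J_{i+1}\times J_i$ with odd $i$. These rectangles do not meet $Z$. By symmetry,
\begin{equation}\label{eq:ZZ}
Z\cap Z'=\{(0,0)\}.
\end{equation}
Finally, $Z_\theta$ is obtained from $Z$ by removing the points of $\Gamma_i^+$ with $\sigma_i(x)>\theta$ and the points of $\Gamma_i^-$ with $\sigma_i(x)<\theta$, for all $i\in\mathcal I$, together with their images under $\G^+$.

\begin{Lemma}\label{lem:supp}
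For $\theta\in[0,1]$ some copula lives on $Z_\theta$ if and only if $\theta\notin O$.
\end{Lemma}

\begin{proof}
Suppose that a copula lives on $Z_\theta$. Let $\mu$ be twice the law of $(X,Y)$, averaged over $\G^+$. Then $\mu$ is symmetric, has Lebesgue marginals and is concentrated on $Z_\theta$. The only points of $Z$ with $y>p$ lie on the graph of $T$. So the restriction of $\mu$ to this graph has first marginal density $T'=1-m$, and the rest of $\mu$ has first marginal density $m$ on $[\delta,p]$.

Over the block of a wire $e$ this mass is divided between the two segments (Z4), which defines fractions $f_e$. Over $J_0$ it lies on $\Gamma_0^+$ where $\sigma_0<\theta$ and on $\Gamma_0^-$ where $\sigma_0>\theta$. By symmetry of $\mu$, the transposes of all these segments contribute
$$
\varepsilon\Big(u_v(x)+\sum_{e\text{ leaving }v}m_e(1-f_e(x))+\sum_{e\text{ entering }v}\frac{m_e}{r_e}f_e\Big(\frac x{r_e}\Big)\Big)
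$$
to the first marginal density at $z_v+\varepsilon x$. This is at most $\varepsilon c_v(x)$ almost everywhere. Thus $(f_e)$ is admissible, and $\theta\notin O$ by Lemma \ref{lem:net}.

Conversely, let $\theta\notin O$ and let $(f_e)$ be admissible. We specify masses by their densities in the first coordinate. Put density $1$ on (Z1) and $1-m$ on (Z2). Over each wire block divide $m$ according to $f_e$. Over each switch put $m$ on the segment permitted by $Z_\theta$. Extend this $\G^+$-invariantly. The density still missing over the node blocks is non-negative by \eqref{eq:adm}, and over the blocks $J_i$ with even $i\ge2$ it is $0$ or $m$. Put it on the diagonals (Z3) and their images. The resulting measure on $Z_\theta$ has Lebesgue marginals.
\end{proof}

\subsection{Potentials on $Z$}

Let $h:[-2,2]\to\R$ be even and Lipschitz with $h(0)=0$. The \emph{$h$-extension} of a Lipschitz function $\xi$ on the blocks is defined as follows. Set $\xi:=0$ on $[0,\delta]$ and $\xi(p):=h(p-\delta)$, and interpolate linearly on the remaining parts of $[\delta,p]$. Then put
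$$
\xi(T(x)):=h(T(x)-x)-\xi(x),\qquad x\in[\delta,p],
$$
which is consistent at $T(\delta)=p$, and extend $\xi$ evenly to $[-1,1]$. The result is Lipschitz, and substituting $y=T(x)$ on $[p,1]$ gives
\begin{equation}\label{eq:int}
\int_0^1\xi\,d\lambda=\int_\delta^p\xi m\,d\lambda+\int_\delta^ph(T(x)-x)(1-m(x))\,dx .
\end{equation}

Let $\xi_h$ be the $h$-extension of the following function on the blocks. On a switch $J_i$ it equals $h(t_i^-)$. At a point of a wire block it equals $h$ of the common distance to its two partners in (Z4). On all other blocks it is $0$.

\begin{Lemma}\label{lem:pot}
The function $h(x-y)-\xi_h^\oplus(x,y)$ equals $h(t_i^+)-h(t_i^-)$ on $\Gamma_i^+$ and its images under $\G^+$, and it vanishes on the rest of $Z$. Moreover $\operatorname{Lip}(\xi_h)\le L_0\operatorname{Lip}(h)$ with a constant $L_0$ not depending on $h$.
\end{Lemma}

\begin{proof}
The function is $\G^+$-invariant, and on each of (Z1)--(Z5) its value is read off from the definition. For (Z4) we use that the two displacements are opposite and $h$ is even. The bound holds because $|h|\le2\operatorname{Lip}(h)$, the finitely many interpolation intervals have positive length, and $T^{-1}$ is Lipschitz.
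\end{proof}

From now on $\xi$ denotes $\xi_h$ for $h(t)=t^2$. Define
\begin{equation}\label{eq:alpha}
A_1:=2\int_0^1\xi\,d\lambda,\quad A_2:=\sum_{i\in\mathcal I}D_i\int_{J_i}m\,d\lambda,\quad \alpha(\theta):=1-\tfrac32(A_1+2A_2\theta).
\end{equation}

\begin{Lemma}\label{lem:alpha}
The map $\alpha$ is strictly decreasing, and its rational coefficients can be computed from $N$ and the program for $O$. For every compact $F\subseteq(-1,1)$ there is an $N$ such that $F\subseteq\alpha([0,1])$ for all programs.
\end{Lemma}

\begin{proof}
All steps of the construction are finite computations with rational numbers, and $A_2>0$. We have $0\le\xi\le1$ on the blocks in $(\delta,\frac1N)$ and $\xi=0$ on the other blocks. So \eqref{eq:int} gives $0\le A_1\le\frac2N+2(1-p)\le\frac8N$. Since $|t_i^+|\ge2i/N$ for odd $i$,
$$
A_2\ge a_N:=\Big(1-\frac1N\Big)^2\frac1N\sum_{i\le N-5,\ i\text{ odd}}\Big(\frac{2i}N\Big)^2 .
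$$
Hence $\alpha([0,1])\supseteq[1-3a_N,1-\frac{12}N]$, and $a_N\to\frac23$ as $N\to\infty$.
\end{proof}

\section{Constructing the measure of concordance}\label{sec:kappa}

We need a kernel as in Lemma \ref{lem:kernel} that penalizes leaving $Z$. We first construct one that is $2$-increasing only near $Z\cup Z'$, and then repair it.

\begin{Lemma}\label{lem:bump}
There are an alternating PL function $f_0$ that is $2$-increasing near $Z\cup Z'$, an even PL function $\psi$, and $c>0$ such that $f_0=\psi^\oplus$ on $Z$ and $f_0\le\psi^\oplus-c\dist_Z$ on $[-1,1]^2$.
\end{Lemma}

\begin{proof}
Each arc $\Gamma$ of $Z$ is the graph of an increasing function $T_\Gamma$ on an interval $I_\Gamma$. Extend $T_\Gamma$ to $\R$ with slope $1$ and put
$$
\pi_\Gamma(x,y):=|y-T_\Gamma(x)|+\dist(x,I_\Gamma),\qquad \pi:=\min_\Gamma\pi_\Gamma .
$$
Each $-\pi_\Gamma$ is $2$-increasing, and $\pi$ vanishes on $Z$ and dominates a positive multiple of $\dist_Z$. For a rational $\eta\in(0,\delta)$ let
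$$
\psi(x):=\min\{|x|,\eta\},\qquad b:=(\psi^\oplus-\pi)_+=\psi^\oplus-\min\{\pi,\psi^\oplus\}.
$$
Since $\psi^\oplus\ge\eta(|x|+|y|)\ge\eta\dist_Z$, we have $0\le b\le\psi^\oplus-c\dist_Z$ for some $c>0$. On $Z$ we have $b=\psi^\oplus$.

Near a point of $\Gamma$ other than the origin, $b=\psi^\oplus-\pi_\Gamma$. Near the origin, $b=|x|+|y|-|x-y|$. So $b$ is $2$-increasing near $Z$.

By \eqref{eq:ZZ} we can choose $\eta$ so small that $\pi_\Gamma>2\eta$ on $\Gamma'$ for all arcs $\Gamma$ of $Z$ and $\Gamma'$ of $Z'$, unless $\Gamma$ is the central arc and $\Gamma'$ its reflection. In this remaining case $\Gamma'\setminus\{(0,0)\}$ lies in the open set $\{xy<0\}$, where $\pi_\Gamma\ge|x|+|y|\ge\psi^\oplus$. Thus $b$ vanishes near $Z'\setminus\{(0,0)\}$. The function
$$
f_0:=\frac14\sum_{g\in\G}\sgn(g)\,b\circ g
$$
has all the stated properties, because the four terms with $\sgn(g)=-1$ are non-positive and vanish on $Z$.
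\end{proof}

The repair uses the bilinear and piecewise linear interpolations that underlie checkerboard and check-min approximations of copulas. Here it matters that Lemma \ref{lem:pot} holds for every even Lipschitz function $h$ with $h(0)=0$, and not just for $t^2$.

\begin{Lemma}\label{lem:repair}
Let $f$ be an alternating PL function that is $2$-increasing near $Z\cup Z'$. Then there are a function $k$ as in Lemma \ref{lem:kernel}, a number $\Lambda\in\N$, and an even continuous function $\chi$ with $\int_0^1\chi\,d\lambda\in\Q$ such that
$$
|k-\Lambda xy-f-\chi^\oplus|\le2\dist_Z\quad\text{on }[-1,1]^2 .
$$
\end{Lemma}

\begin{proof}
\emph{Step 1: spreading the negative mass.} Write $f$ as in \eqref{eq:rep}. The edges $S$ with $c_S<0$ do not meet $Z\cup Z'$. Hence the union $W$ of their images under $\G$ has positive distance from $Z$. Put
$$
f^-:=\frac18\sum_{g\in\G}\sgn(g)\sum_{S:\,c_S<0}|c_S|\,F_S\circ g .
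$$
This is an alternating PL function, and $f+f^-$ is $2$-increasing because $f$ is alternating.

Choose $n_0$ such that all $t_i^\pm$ and all coordinates of endpoints of these edges are multiples of $1/n_0$, and consider the \emph{coarse} grid of mesh $1/n_0$. We have $F_S=\min\{a(x),b(y)\}$ or $F_S=(a(x)+b(y)-1)_+$, where $a,b$ are the marginal distribution functions of $F_S$. On a coarse cell both $a$ and $b$ are affine. If one of them is constant there, it equals $0$ or $1$ and $F_S$ is affine. Otherwise the only kink of $F_S$ in the cell lies on $S$. So $f^-$ is affine on every coarse cell not meeting $W$.

Let $r$ be the bilinear interpolation of $f^-$ on the coarse grid. Its mixed derivative is bounded, and we choose $\Lambda\in\N$ strictly larger than the bound. Then $\Lambda xy-r$ is alternating and gives positive volume to all non-degenerate rectangles.

\emph{Step 2: returning to PL functions.} Let $n$ be a multiple of $n_0$ and consider the \emph{fine} grid of mesh $1/n$. For large $n$ no open fine cell meets both $Z$ and $Z'$. This follows from \eqref{eq:ZZ} and the fact that the central arc and its reflection lie in different quadrants. Cut each fine cell along its increasing diagonal if its interior meets $Z$, and along its decreasing diagonal if its interior meets $Z'$. Cut the other cells along the increasing diagonal in $\{xy\ge0\}$ and along the decreasing one in $\{xy\le0\}$. This triangulation is $\G$-invariant. With $I_n$ the corresponding piecewise linear interpolation, set
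$$
k:=f+f^-+I_n(\Lambda xy-r).
$$
On each fine cell, $I_n$ moves the volume of the cell to the chosen diagonal. Hence $k$ is an alternating, $2$-increasing PL function giving positive volume to every fine cell. As $k$ vanishes on the axes, $k(x,x)$ is the volume of $[0,x]^2$ for $x\ge0$, and so $\bar k>0$. With $e_n:=I_n(xy)-xy$ we have
\begin{equation}\label{eq:split}
k-\Lambda xy-f=(f^--I_nr)+\Lambda e_n .
\end{equation}

\emph{Step 3: the two errors.} The function $f^--I_nr$ vanishes on all coarse cells not meeting $W$. On any coarse cell $I_nr$ takes values between the extreme values of $f^-$ at the corners, so $|f^--I_nr|\le2\operatorname{Lip}(f^-)/n_0$. If $n_0$ is chosen large enough in Step 1, it follows that $|f^--I_nr|\le\dist_Z$ for all $n$. This fixes $n_0$ and $\Lambda$.

The function $e_n$ has Lipschitz constant $O(1/n)$. Let $t^2+h_n(t)$ be the piecewise linear interpolation of $t^2$ at the multiples of $1/n$. Then $h_n$ is even, vanishes at these multiples, and has Lipschitz constant $1/n$. On a cell cut along its increasing diagonal,
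$$
e_n(x,y)=\tfrac12\big(h_n(x)+h_n(y)-h_n(x-y)\big),
$$
because $xy$ plus the right-hand side is affine on both triangles and equals $xy$ at the corners. These cells cover $Z$. Since $h_n(t_i^\pm)=0$, Lemma \ref{lem:pot} shows that $\Lambda e_n=\chi^\oplus$ on $Z$, where
$$
\chi:=\tfrac\Lambda2(h_n-\xi_{h_n}).
$$
The function $\chi$ is even and piecewise quadratic with rational data, and its Lipschitz constant is $O(1/n)$. For large $n$ we obtain $|\Lambda e_n-\chi^\oplus|\le\dist_Z$. Together with \eqref{eq:split} this proves the lemma.
\end{proof}

\begin{Proposition}\label{prop:ineq}
There are a polygonal measure of concordance $\kappa$ and a polynomial $q\in\Q[x]$ of degree two such that $\kappa\le q(\rho)$ on $\C$ and
$$
S(\kappa,q)=\alpha([0,1]\setminus O).
$$
\end{Proposition}

\begin{proof}
The images of the segments $\Gamma_i^+$ under $\G$ are pairwise different connected components of $Z\cup Z'$. Take a PL function $\tilde f$ that equals the affine function $-D_i\sigma_i(x)$ near $\Gamma_i^+$ for each $i\in\mathcal I$ and vanishes near all other components. Then $f_1:=\sum_{g\in\G}\sgn(g)\tilde f\circ g$ is alternating and locally affine near $Z\cup Z'$.

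Let $\Theta$ be a compact interval containing $[0,1]$ and $\alpha^{-1}([-1,1])$. For $\theta\in\Theta$ let $\zeta_\theta$ be the $0$-extension of the function that equals $D_i(\theta-\sigma_i)_+$ on each switch $J_i$ and $0$ on all other blocks. By \eqref{eq:int},
$$
2\int_0^1\zeta_\theta\,d\lambda=A_2H(\theta),\qquad H(\theta):=2\int_0^1(\theta-\sigma)_+\,d\sigma .
$$
Note that $H(\theta)=\theta^2$ on $[0,1]$ and $H(\theta)<\theta^2$ elsewhere.

Consider the $\G^+$-invariant function
$$
\Delta_\theta:=f_1+\theta(x-y)^2-(\theta\xi+\zeta_\theta)^\oplus .
$$
By Lemma \ref{lem:pot} it vanishes on (Z1)--(Z4). On $\Gamma_i^+$ it equals
$$
-D_i\sigma_i+\theta D_i-D_i(\theta-\sigma_i)_+=-D_i(\sigma_i-\theta)_+ .
$$
On $\Gamma_i^-$ it equals $-D_i(\theta-\sigma_i)_+$ if $i=0$ and $-2D_i(\theta-\sigma_i)_+$ if $i$ is odd. Thus $\Delta_\theta\le0$ on $Z$, with equality exactly on $Z_\theta$. The functions $\Delta_\theta$, $\theta\in\Theta$, have a common Lipschitz constant $K_0$, so $\Delta_\theta\le K_0\dist_Z$ everywhere.

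Take $f_0,\psi,c$ from Lemma \ref{lem:bump} and $K\in\N$ with $Kc\ge K_0+3$. Apply Lemma \ref{lem:repair} to $f:=Kf_0+f_1$ to obtain $k,\Lambda,\chi$. None of these depends on $\theta$. The function
\begin{align*}
&k-\Lambda xy+\theta(x-y)^2-(K\psi+\chi+\theta\xi+\zeta_\theta)^\oplus\\
&\qquad=\Delta_\theta+K(f_0-\psi^\oplus)+(k-\Lambda xy-f-\chi^\oplus)
\end{align*}
is at most $-\dist_Z$ everywhere and equals $\Delta_\theta$ on $Z$. It is therefore non-positive and vanishes exactly on $Z_\theta$.

Let $C\in\C$ and $\theta_C:=\alpha^{-1}(\rho(C))\in\Theta$. By \eqref{eq:rho} and \eqref{eq:alpha} we have $\EX(X-Y)^2=A_1+2A_2\theta_C$. Put $A_0:=2\int_0^1(K\psi+\chi)\,d\lambda\in\Q$. Taking expectations yields, for every $\theta\in\Theta$,
\begin{equation}\label{eq:dual}
\EX k(X,Y)\le\tfrac\Lambda3\rho(C)+A_0-2A_2\theta\theta_C+A_2H(\theta),
\end{equation}
with equality if and only if $C$ lives on $Z_\theta$. Let $\kappa$ be the measure of concordance from Lemma \ref{lem:kernel} and
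$$
q(x):=\frac1{\bar k}\Big(\frac\Lambda3x+A_0-A_2\big(\alpha^{-1}(x)\big)^2\Big).
$$
Then ineq. \eqref{eq:dual} reads
\begin{equation}\label{eq:final}
\kappa(C)\le q(\rho(C))+\frac{A_2}{\bar k}\Big((\theta-\theta_C)^2-\big(\theta^2-H(\theta)\big)\Big).
\end{equation}
The choice $\theta=\theta_C$ shows $\kappa(C)\le q(\rho(C))$. It also shows that equality forces $\theta_C\in[0,1]$ and that $C$ lives on $Z_{\theta_C}$. By Lemma \ref{lem:supp} we then have $\theta_C\notin O$.

Conversely, let $\theta\in[0,1]\setminus O$. By Lemma \ref{lem:supp} some copula $C$ lives on $Z_\theta$, and equality in \eqref{eq:final} gives
$$
\kappa(C)=q(\rho(C))+\frac{A_2}{\bar k}(\theta-\theta_C)^2 .
$$
Since $\kappa(C)\le q(\rho(C))$, it follows that $\theta_C=\theta$. Hence $\rho(C)=\alpha(\theta)$ and $\alpha(\theta)\in S(\kappa,q)$.
\end{proof}

\section{The possible sharpness sets and an undecidable region}\label{sec:main}

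\begin{Theorem}\label{thm:main}
For a compact set $F\subseteq(-1,1)$ the following two conditions are equivalent:
\begin{enumerate}
\item[(i)] $F$ is effectively closed.
\item[(ii)] There are a polygonal measure of concordance $\kappa$ and a polynomial $q\in\Q[x]$ of degree two such that $\kappa(C)\le q(\rho(C))$ for every copula $C$ and
$$
F=\{\rho(C):C\in\C,\ \kappa(C)=q(\rho(C))\}.
$$
\end{enumerate}
\end{Theorem}

\begin{proof}
Lemma \ref{lem:easy} shows that (ii) implies (i).

Assume (i) and choose $N$ by Lemma \ref{lem:alpha}. We want to apply Proposition \ref{prop:ineq} with $O=\alpha^{-1}(\R\setminus F)$, but $\alpha$ itself depends on the program for $O$. Kleene's recursion theorem (see \cite{Soare}) removes this circularity. It states that for every total computable map $g$ on program indices there is an index $e$ such that the programs $e$ and $g(e)$ list the same set.

Let $O_e$ be the open set listed by program $e$ and $\alpha_e$ the corresponding map \eqref{eq:alpha}. By Lemma \ref{lem:alpha} and (i), we can compute from $e$ a program $g(e)$ listing $\alpha_e^{-1}(\R\setminus F)$. So there is an $e$ with $O_e=\alpha_e^{-1}(\R\setminus F)$. For this program Proposition \ref{prop:ineq} gives $\kappa$ and $q$ with
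$$
S(\kappa,q)=\alpha_e([0,1]\setminus O_e)=\alpha_e([0,1])\cap F=F,
$$
which is (ii).
\end{proof}

For instance, the middle-thirds Cantor set in $[-\frac12,\frac12]$ and the singleton $\{1/\pi\}$ are sharpness sets. Two further choices of $F$ give the consequences announced in the introduction.

\begin{Corollary}\label{cor:undec}
There is a polygonal measure of concordance $\kappa$ such that no algorithm decides whether a given point of $\Q^2$ belongs to $\Omega_{\rho,\kappa}$. More precisely, for some quadratic $q\in\Q[x]$ and all $n\ge1$, the point $(2^{-n},q(2^{-n}))$ belongs to $\Omega_{\rho,\kappa}$ if and only if the $n$-th Turing machine does not halt on empty input.
\end{Corollary}

\begin{proof}
Let $F$ consist of $0$ and of all $2^{-n}$ such that the $n$-th machine does not halt. The set $\{0\}\cup\{2^{-n}:n\ge1\}$ is effectively closed. We obtain $F$ from it by running all machines in parallel and removing the open interval of radius $2^{-n-2}$ around $2^{-n}$ once the $n$-th machine halts. So $F$ is effectively closed, and Theorem \ref{thm:main} applies.
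\end{proof}

\begin{Corollary}\label{cor:noncomp}
For every $\varepsilon>0$ there are a polygonal measure of concordance $\kappa$ and a quadratic $q\in\Q[x]$ with $\kappa\le q(\rho)$ on $\C$ such that $\lambda(S(\kappa,q))\ge2-\varepsilon$, but $\kappa(C)<q(\rho(C))$ for every computable copula $C$.
\end{Corollary}

\begin{proof}
We may assume $\varepsilon\in\Q\cap(0,1)$, and we use the classical covering of the computable reals from \cite{KL}. For every $n\ge1$ run the $n$-th program with requested accuracy $\varepsilon2^{-n-3}$. If it returns a rational number, remove the open interval of radius $\varepsilon2^{-n-2}$ around this number from $[-1+\frac\varepsilon4,1-\frac\varepsilon4]$. The remaining set $F$ is effectively closed, has measure at least $2-\varepsilon$, and contains no computable number. Apply Theorem \ref{thm:main} to $F$. Copulas are $1$-Lipschitz, so for a computable copula $C$ the number $\rho(C)=12\iint C(u,v)\,du\,dv-3$ is computable and lies outside $F$.
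\end{proof}

\begin{Remark}
Let $\kappa$ be as in Corollary \ref{cor:undec}. By the proof of Lemma \ref{lem:easy}, every rational point outside $\Omega_{\rho,\kappa}$ can be excluded by a finite computation with shuffles. If ZFC is consistent, there must therefore be a rational point of $\Omega_{\rho,\kappa}$ whose membership cannot be proved in ZFC. Otherwise a parallel search for proofs and for excluding computations would decide membership.
\end{Remark}

Our method depends on $\rho$ being one of the two measures. If $\rho$ is replaced by $\phi$, then symmetrization and the maximality of diagonal copulas, used as in \cite{TST}, show that the largest value of a polygonal measure of concordance $\kappa$ given $\phi$ is attained by a diagonal copula. Such a copula lives on two monotone graphs, which leaves no room for our network. We do not know whether membership of rational points in $\Omega_{\phi,\kappa}$ is always decidable. We also leave open how many segments are needed in Corollary \ref{cor:undec}, and which sharpness sets can contain $-1$ or $1$.

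\end{document}
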